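\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TI}{\tau_K^{\mathrm{TI}}}
\newcommand{\TV}{\tau_K^{\mathrm{TV}}}

\title{Performance of First-order Methods Using Only Short Cycles:\\
A Halving Law and a Polynomial Price for Time Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth strongly convex interpolation without function values imposes one inequality for each cycle of queried points. We determine how much acceleration can be certified, in unrestricted dimension, when only cycles of length at most $K$ are kept and the algorithm is chosen optimally. Algorithms are linear and make one query per step. A certified rate $\rho$ is measured by its time constant $1/(1-\rho)$.

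Time-invariant algorithms of arbitrary order obey a halving law. If the condition ratio $\kappa$ tends to infinity and $K=\lfloor\kappa^\alpha\rfloor$, where $\alpha>0$ and $1/(2\alpha)$ is not an integer, the best time constant is asymptotic to $2^{\lfloor 1/(2\alpha)\rfloor}\sqrt\kappa$. For large fixed $K$, its exponent in $\kappa$ is $1/2+(1+o(1))/(2\log_2K)$. For time-varying algorithms the exponent is exactly $1/2+1/(2K-2)$. For every fixed $K\ge3$, periodic algorithms have polynomially better guarantees than all time-invariant ones, although time variation gives no advantage when $K=2$ or when all cycles are kept. These results concern the truncated conditions, which relax the class of gradients.
\end{abstract}

\section{Introduction}

The worst case of a first-order method after $N$ steps can be computed by semidefinite programming \cite{DT14,THG}. Lee and Seiler \cite{LS} showed how to do this on smooth, strongly convex functions without introducing function values. They use the cyclic monotonicity conditions of \cite{Taylor}, whose number is factorial in $N$, and represent their conic combinations by doubly hyperdominant matrices. In their heavy-ball example, cycles within a window of three iterates already reproduce the observed asymptotic rate. They close by asking how the finite step problem, which allows time-varying algorithms, is related to the asymptotic problem for time-invariant ones.

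This suggests two questions. How much of the factorial family is needed to prove acceleration? Does restricting attention to time-invariant algorithms, as is customary in the framework of \cite{LRP}, lose anything?

We study both by keeping only the cycles of length at most $K$. Let $\TI(\kappa)$ and $\TV(\kappa)$ be the best resulting values of $1/(1-\rho)$ over time-invariant and time-varying algorithms. The extreme cases are known. For $K=2$, both equal $(\kappa+1)/2$, attained by gradient descent. With all cycles, both equal $\sqrt\kappa$, attained by the triple momentum method \cite{TMM,DT22}. In between, we prove the following.

\begin{itemize}
\item \emph{Acceleration needs long cycles.} For large $K$ and $\kappa$, each factor of roughly $K$ in $\sqrt\kappa$ halves the speed that can be certified for a time-invariant algorithm (Theorem~\ref{thm:TI}). The factor two is sharp. In particular, $\TI=O(\sqrt\kappa)$ requires cycles whose length is a positive power of $\kappa$.
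\item \emph{Time invariance has a polynomial price.} For each fixed $K\ge3$ there are $c_K,\eta_K>0$ such that
\[
\TV(\kappa)=\kappa^{\gamma_K+o(1)},\qquad
\TI(\kappa)\ge c_K\kappa^{\gamma_K+\eta_K},\qquad
\gamma_K:=\frac{K}{2K-2}
\]
(Theorem~\ref{thm:TV}). The excess over the exponent $1/2$ has order $1/K$ in the first case and $1/\log K$ in the second.
\end{itemize}

The lower bounds for time-invariant algorithms hold for every state dimension. The periodic algorithms use an unusual device: they query points whose answers they never read. Each such query counts as a step, but it makes new short cycles available to the proof. Throughout, the conditions are imposed only at the queried points and the minimizer. We do not claim that the slow trajectories of time-invariant algorithms extend to everywhere defined $K$-cyclically monotone maps.

Several ingredients have close precedents. Slow trajectories are obtained from the failure of a multiplier test in \cite{VL,KS}, and from measures on planar spirals in \cite{PS}. Synthesis with Zames--Falb multipliers is developed in \cite{SE}. For linear maps, $K$-cyclic monotonicity is a sector condition \cite{Asplund}, so the exponent $\gamma_K$ comes from classical polynomial iteration theory \cite{EN}; that theory gives local rates for games in \cite{Azizian}. Our recursion uses inexact proximal steps in the manner of \cite{MS,Catalyst}. Auxiliary points are used to tighten performance estimation relaxations in \cite{Aux}, and proofs with few inequalities are sought in \cite{Simple}. The main new tools are two bounds on the Wiener--Hopf factors of multipliers built from short cycles, and a lattice of cycles that evades those bounds.

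Section~\ref{s:prob} states the problem and Section~\ref{s:tech} develops the tools. The main results are proved in Section~\ref{s:perf}.

\medskip
\textbf{Notation:} The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $\otimes$ is the Kronecker product. Complex spaces are regarded as real inner product spaces when they contain trajectories. A polynomial in $z^{-1}$ acts on sequences as a causal filter. The letters $c,C$ denote positive constants that may change from line to line.

\section{Problem Statement}\label{s:prob}

\subsection{Terminology}

Let $0<m<L<\infty$ and $\kappa:=L/m$. The class of $m$-strongly convex functions with $L$-Lipschitz gradients is $S_{m,L}$.

\begin{definition}
For $K\ge2$, a family $\{(p_i,q_i)\}$ is \underline{$K$-cyclically monotone} if
\begin{equation}\label{eq:cyc}
\sum_{j=1}^K\ip{q_{i_j}}{p_{i_j}-p_{i_{j+1}}}\ge0
\end{equation}
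for all indices $i_1,\dots,i_K$, where $i_{K+1}=i_1$. Indices may repeat, so shorter cycles are included.
\end{definition}

\subsection{Performance Bounds}

As in \cite{LS}, an algorithm is a finite dimensional linear system
\begin{equation}\label{eq:alg}
x_{k+1}=(A_k\otimes I_d)x_k+(B_k\otimes I_d)u_k,\qquad y_k=(C_k\otimes I_d)x_k .
\end{equation}
It queries $y_k\in\R^d$ and receives $u_k\in\R^d$. So that any point can be the minimizer, we assume that some vector $\mathbf e$ satisfies $A_k\mathbf e=\mathbf e$ and $C_k\mathbf e=1$ for all $k$. The algorithm is \emph{time-invariant} if its matrices do not depend on $k$. Place the minimizer at the origin, give it the index $*$, and set
\[
p_k:=Ly_k-u_k,\qquad q_k:=u_k-my_k,\qquad y_*=p_*=q_*=0 .
\]

\begin{definition}
An $N$-step trajectory of \eqref{eq:alg} is \underline{admissible} if $\{(p_i,q_i)\}_{i\in\{*,0,\dots,N-1\}}$ is $K$-cyclically monotone. Let $b_N^K$ be the smallest $b$ such that $\|y_N\|\le b\|x_0\|$ for all admissible trajectories in all dimensions $d$. The \underline{rate} of the algorithm is $\limsup_N(b_N^K)^{1/N}$.
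\end{definition}

For $K>N$, admissibility is equivalent to interpolation by the gradient of a function in $S_{m,L}$, and $b_N^K$ is the bound of \cite{LS}. The \emph{time constant} of a rate $\rho<1$ is $1/(1-\rho)$; it is infinite if $\rho\ge1$. We write $\TV(\kappa)$ for its infimum over all algorithms, and $\TI(\kappa)$ for its infimum over time-invariant ones. Both are nonincreasing in $K$.

Two consequences of admissibility will be used. First, cycles of length two give
\begin{equation}\label{eq:lip}
\|q_i-q_j\|\le L\|y_i-y_j\|,\qquad m\|y_i\|\le\|u_i\|\le L\|y_i\| .
\end{equation}
We may therefore write $q(y)$ for the value of $q$ at a queried point $y$. Second, $(L-m)y_i=p_i+q_i$, and $\{(q_i,q_i)\}$ always satisfies \eqref{eq:cyc}. Hence $\{(y_i,q_i)\}$ is $K$-cyclically monotone, and admissibility is preserved when $L$ is increased.

\section{Technical Results}\label{s:tech}

Throughout, $0<\rho<1$ and $\tau:=1/(1-\rho)$.

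\subsection{Multipliers and Their Gain}

A \emph{multiplier} is a function on the circle $|z|=\rho$ of the form
\[
M(z)=m_0-\sum_{j\ne0}h_jz^{-j},\qquad h_j\ge0,\qquad \sum_{j\neq 0} h_j\rho^{-j}<m_0 .
\]
The next statement is the Wiener--Hopf factorization of a killed random walk into its ladder height distributions.

\begin{lemma}[{\cite[Section XVIII.3]{Feller}}]\label{lem:WH}
Every multiplier factors on $|z|=\rho$ as $M=c_0\Psi\overline\Phi$, where $c_0>0$ and each of $\Psi,\Phi$ has the form $1-\sum_{j\ge1}\pi_jz^{-j}$ with $\pi_j\ge0$ and $\sum_j\pi_j\rho^{-j}<1$. If $M$ is a Laurent polynomial, both sums are finite.
\end{lemma}

Define the \emph{gain} $\Gamma(M):=\Phi(1)/\Psi(1)$ and the kernel
\[
P(\omega):=\frac2\pi\sum_{j\ge1}\rho^j\sin j\omega=\frac{2\rho\sin\omega}{\pi|1-\rho e^{i\omega}|^2},
\qquad \frac\pi2\int_0^\pi P=\log\frac{1+\rho}{1-\rho}.
\]
Suppose $F$ has real coefficients, is analytic in $|z|>\rho$, is continuous and nonzero on $|z|\ge\rho$, and satisfies $F(\infty)=1$. Expanding $\log F$ in powers of $z^{-1}$ gives
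\begin{equation}\label{eq:poisson}
\log F(1)=-\int_0^\pi\arg F(\rho e^{i\omega})P(\omega)\,d\omega .
\end{equation}
In particular,
\begin{equation}\label{eq:gain}
\log\Gamma(M)=\int_0^\pi\arg M(\rho e^{i\omega})P(\omega)\,d\omega .
\end{equation}

Identify $*$ with $+\infty$, so that $z^*=0$. To a nonconstant cycle $\mathbf i=(i_1,\dots,i_K)$ in $\Z\cup\{*\}$ associate
\[
M_{\mathbf i}(z):=\sum_j\overline{z^{i_j}}\,(z^{i_j}-z^{i_{j+1}})
=\sum_{j:\,i_j\ne*}\rho^{2i_j}(1-z^{i_{j+1}-i_j}),\qquad |z|=\rho .
\]
This is a multiplier, because $M_{\mathbf i}(\rho)=\frac12\sum_j(\rho^{i_j}-\rho^{i_{j+1}})^2>0$. The Laurent polynomial on the right is nonnegative at $z=1$ and, by telescoping, at $z=\rho^2$. Let $\M_K$ consist of the finite positive combinations of the $M_{\mathbf i}$.

\begin{lemma}\label{lem:nec}
If a time-invariant algorithm has rate less than $\rho$, then some $M\in\M_K$ satisfies
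\[
\kappa\le\frac{1+\rho}{1-\rho}\,\Gamma(M)=\tau^2(1-\rho^2)\Gamma(M).
\]
\end{lemma}
\begin{proof}
Write the transfer function from $u$ to $y$ as $\mathsf n/\mathsf d$ in lowest terms. For each complex $z$ there is a trajectory with $u_k=\mathsf d(z)z^k$ and $y_k=\mathsf n(z)z^k$, whose initial state is polynomial in $z$. If $z$ is a root of $\mathsf d-m\mathsf n$ or $\mathsf d-L\mathsf n$, then $q=0$ or $p=0$. The trajectory is then admissible and $\mathsf n(z)\ne0$, so $|z|<\rho$. Thus
\[
G:=\frac{\mathsf d-L\mathsf n}{\mathsf d-m\mathsf n}
\]
is analytic and nonzero on $|z|\ge\rho$, with $G(\infty)=1$. The admissible trajectory with $x_0=\mathbf e$ and $u=my$ has output transform $\frac{z}{z-1}\frac{\mathsf d}{\mathsf d-m\mathsf n}$. Its output decays geometrically, so $\mathsf d(1)=0$ and $G(1)=\kappa$.

Suppose no $M\in\M_K$ has $\re(MG)>0$ on the whole circle. By separation, some probability measure $\mu$ on the circle satisfies $\int\re(M_{\mathbf i}G)\,d\mu\le0$ for every $\mathbf i$. In $L^2(\mu)$ consider the trajectory
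\[
q_k=z^k,\qquad p_k=-Gz^k,\qquad y_k=\frac{(1-G)z^k}{L-m}.
\]
Its cycle sums equal $-\int\re(M_{\mathbf i}G)\,d\mu\geq 0$. Each initial segment lies in a finite dimensional subspace and is admissible. The cycle $(0,*)$ gives $\int\re G\,d\mu\le0$, so $y_0\ne0$. Since $\|y_k\|=\rho^k\|y_0\|$, this contradicts the assumed rate.

Hence $\arg M+\arg G>-\pi/2$ for some $M\in\M_K$. Integrate against $P$ and apply \eqref{eq:poisson} and \eqref{eq:gain}.
\end{proof}

\subsection{Conic Combinations of Short Cycles}

We bound the gain in two ways. The first bound is sharp for large $K$.

\begin{lemma}\label{lem:half}
Every $M\in\M_K$ satisfies $(1-\rho^2)\Gamma(M)\le1$. If $R\ge2$ and $J\ge1$ are integers with $(2R^3K)^J\le\tau/2$, then
\[
(1-\rho^2)\Gamma(M)\le\Big(\frac{1+6/R}{2}\Big)^{2J}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an inequality for one cycle.} Put $\xi_i=\rho^{2i}$ and $\xi_*=0$. If $0<Kx\le X\le1$, then, summing over the edges $i\to j$ of a cycle,
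\begin{equation}\label{eq:one}
\sum\big((1-x)\xi_j-\xi_i\big)^+\ge\sum\big((1-X)\xi_i-\xi_j\big)^+ .
\end{equation}
To see this, give an edge with $\xi_j\le\xi_i$ the cost $\min(\xi_i-\xi_j,X\xi_i)$, and give any other edge the reward $\min(\xi_j-\xi_i,x\xi_j)$. Since $\sum(\xi_i-\xi_j)=0$, inequality \eqref{eq:one} says that total cost is at least total reward. This is clear if every cost equals $\xi_i-\xi_j$. Otherwise, follow the cycle from its largest value $\xi_{\max}$ to the first edge whose cost is $X\xi_i$. The cost up to and including that edge is at least $\xi_{\max}-\xi_i+X\xi_i\ge X\xi_{\max}$. The total reward is at most $Kx\xi_{\max}$, which proves \eqref{eq:one}.

\emph{Step 2: passage to the factors.} On the circle $\bar z=\rho^2/z$. Expand
\[
\frac{\Psi}{1-\bar z}=\sum_{k\ge0}\psi_k\bar z^k,\qquad
\frac{\overline\Phi}{1-z}=\sum_{k\ge0}\phi_kz^k .
\]
By Lemma~\ref{lem:WH}, these sequences start at $1$ and decrease to $\Psi(\rho^2)$ and $\Phi(\rho^2)$. Both limits are nonnegative, since $M(z)=c_0\Psi(z)\Phi(\rho^2/z)$ is nonnegative at $\rho^2$ and at $1$.

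Substitute $z^i=(1-z)\sum_{t\ge i}z^t$ into $M_{\mathbf i}/|1-z|^2$. For $t'\geq t$, the term $\bar z^tz^{t'}$ appears once for each edge with $i\le t$ and $j>t'$. For $t'<t$, it appears once for each edge with $j\le t'$ and $i>t$; here we use that a cycle has as many edges with $i\le t'$ as with $j\le t'$. Thus, for $s,S\ge1$, the Fourier coefficients of $\bar z^s$ and $z^S$ are
\[
\frac{\sum(\xi_j-\rho^{-2s}\xi_i)^+}{1-\rho^2}
\qquad\text{and}\qquad
\frac{\sum(\xi_i-\rho^{-2S}\xi_j)^+}{1-\rho^2}.
\]
Apply \eqref{eq:one} to each cycle in $M$ and compare with the expansion of $c_0\Psi\overline\Phi/|1-z|^2$. Whenever $1-\rho^{2S}\ge K(1-\rho^{2s})$, we obtain
\begin{equation}\label{eq:corr}
\sum_{k\ge s}\rho^{2k}\psi_k\phi_{k-s}\ge\rho^{2S}\sum_{k\ge0}\rho^{2k}\psi_k\phi_{k+S}.
\end{equation}
This comparison of coefficients is a discrete analogue of Vigon's identities \cite{Vigon}.

\emph{Step 3: loss across one range of scales.} Define
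\[
\alpha(n):=\sum_{k<n}\rho^{2k}\psi_k,\qquad \beta(n):=\frac1n\sum_{k<n}\phi_k .
\]
Monotonicity gives $\rho^{2n}\psi_n\le\alpha(n)/n$, and $\phi_k\le\beta(n)$ for $k\ge n$. Set
\[
s=Rn,\qquad S=2Ks,\qquad n'=RS,\qquad n''=Rn'=2R^3Kn,
\]
and suppose $n''\le\tau/2$. Then $\rho^{2S}\ge1-R^{-2}$. Also $1-\rho^{2S}\ge2K\rho^{2S}(1-\rho^{2s})$, so \eqref{eq:corr} applies.

On its left side, the terms with $s\le k<s+n$ contribute at most $\alpha(n')\beta(n)/R$. Those with $s+n\le k<n'$ contribute at most $(\alpha(n')-\alpha(n))\beta(n)$. For $k\ge n'$, the left terms minus the right terms are nonnegative, and their sum is at most
\[
\psi_{n'}\sum_{k\ge n'}\big(\rho^{2(k-s)}\phi_{k-s}-\rho^{2(k+S)}\phi_{k+S}\big)
=\psi_{n'}\sum_{k=n'-s}^{n'+S-1}\rho^{2k}\phi_k\le\frac2R\alpha(n')\beta(n).
\]
The right terms with $k<n'$ sum to at least $\rho^{2S}\alpha(n')\phi_{2n'}$. Dividing by $\alpha(n')\beta(n)$ gives
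\[
\frac{\phi_{2n'}}{\beta(n)}+\frac{\alpha(n)}{\alpha(n')}\le1+\frac4R .
\]
Since $\beta(n'')\le\phi_{2n'}+2\beta(n)/R$ and $\alpha(n'')\ge\alpha(n')$, it follows that
\[
\frac{\beta(n'')}{\beta(n)}+\frac{\alpha(n)}{\alpha(n'')}\le1+\frac6R,
\qquad\text{and hence}\qquad
\frac{\beta(n'')}{\alpha(n'')}\le\Big(\frac{1+6/R}2\Big)^2\frac{\beta(n)}{\alpha(n)} .
\]

Finally, $\Gamma(M)=\sum_k\rho^{2k}\phi_k\big/\sum_k\rho^{2k}\psi_k$. If $n(1-\rho^2)\le1$, the weights $(1-\rho^2)\rho^{2k}$ sum to one and are at most $1/n$. Therefore $(1-\rho^2)\Gamma(M)\le\beta(n)/\alpha(n)$. Take $n=1$ for the first claim. For the second, iterate from $n=1$ to $n=(2R^3K)^J$.
\end{proof}

The second bound is useful for every $K\ge3$. It says that short cycles cannot keep their largest possible phase throughout an octave.

\begin{lemma}\label{lem:strict}
For each $K\ge3$ there are $\delta_K,C>0$ such that $\Gamma(M)\le C\tau^{1-2/K-\delta_K}$ for all $\rho\ge1/2$ and $M\in\M_K$.
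\end{lemma}
\begin{proof}
Constants here depend only on $K$. Let $\theta=\pi/K$ and $\zeta=e^{2i\theta}$. For one cycle write $v_j=z^{i_j}=\sum_{l=0}^{K-1}\hat v_l\zeta^{jl}$. Then $M_{\mathbf i}=K\sum_l|\hat v_l|^2(1-\zeta^l)$, so
\[
\re(e^{i\theta}M_{\mathbf i})=K\sum_{l=1}^{K-2}|\hat v_l|^2|1-\zeta^l|\sin((l+1)\theta).
\]
The expression $e_j:=(v_{j+1}-v_j)+\bar\zeta(v_{j-1}-v_j)$ does not involve $\hat v_0$ or $\hat v_{K-1}$. Consequently,
\[
\sum_j|e_j|^2\le C\re(e^{i\theta}M_{\mathbf i}),\qquad |M_{\mathbf i}|\le C\sum_j|v_{j-1}-v_j|^2 .
\]
As a function of $\omega$, where $z=\rho e^{i\omega}$, each $e_j$ is a sum of at most three exponentials with real frequencies, and
\[
(\zeta-\bar\zeta)(v_{j-1}-v_j)(\omega)=\overline{e_j(-\omega)}-e_j(\omega).
\]
For such a sum, the Tur\'an--Nazarov inequality \cite{Nazarov} states that $\sup_I|e_j|\le C(|I|/|E|)^2\sup_E|e_j|$ for every interval $I$ and every $E\subset I$ of positive measure. Take $I=[-2\omega_0,2\omega_0]$ and $O=[\omega_0,2\omega_0]$. Let $E$ be the part of $O$ on which $|e_j|^2$ is at most twice its mean over $O$. Since $\zeta\ne\bar\zeta$, we obtain
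\[
\sup_O|M|\le\frac C{\omega_0}\int_O\re(e^{i\theta}M)\,d\omega
\]
for a single cycle, and then for all $M\in\M_K$ by summation.

Now $\pi/2-\theta-\arg M\ge\re(e^{i\theta}M)/|M|\ge0$, and $P(\omega)\ge c/\omega$ on $[1/\tau,1]$. Each octave in that interval therefore contributes at least $c$ to $\int(\pi/2-\theta-\arg M)P$. By \eqref{eq:gain},
\[
\log\Gamma(M)\le(1-2/K)\log(2\tau)-c\lfloor\log_2\tau\rfloor . \qedhere
\]
\end{proof}

\subsection{From Frequency Inequalities to Finite Step Bounds}

We cannot assume that an admissible trajectory has an admissible continuation. The following test avoids that assumption by using all radii at least $\rho$. Signals are zero at negative times.

\begin{lemma}\label{lem:test}
Consider a minimal time-invariant algorithm whose transfer function from $q$ to $p$ is $-G$, with $G$ analytic on $|z|\ge\rho$. For finitely many real polynomials $\Phi_j,\Psi_j$ in $z^{-1}$, set
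\[
\sigma_k=\sum_j\ip{(\Phi_jq)_k}{(\Psi_jp)_k},\qquad M(z)=\sum_j\overline{\Phi_j(z)}\Psi_j(z).
\]
Suppose $\sum_{k<N}\rho^{-2k}\sigma_k\ge0$ for every $N$ and every admissible $N$-step trajectory. If $\re(MG)>0$ on $|z|\ge\rho$, then the rate is at most $\rho$.
\end{lemma}
\begin{proof}
Let $\beta_N$ be the supremum of $\|x_N\|/\|x_0\|$ over admissible trajectories, and let $r=\limsup\beta_N^{1/N}$. This is finite by \eqref{eq:lip}. Suppose $r>\rho$.

Let $\eta_k$ consist of $x_k$ and the past values needed by the filters. With input $q$, this system has all its eigenvalues in $|z|<\rho$. The strict KYP lemma \cite{Rantzer} on $|z|=r$ gives a quadratic form $V$, possibly indefinite, with
\[
r^{-2}V(\eta_{k+1})-V(\eta_k)+\sigma_k\le-c(\|\eta_k\|^2+\|q_k\|^2).
\]
The same holds with $c/2$ for $r'\in(\rho,r)$ close to $r$. Abel summation shows that $\sum_{k<n}r'^{-2k}\sigma_k\ge0$. Put $e_k=r'^{-2k}\|\eta_k\|^2$ and $S_n=\sum_{k<n}e_k$. Summing gives $S_n\le C_1(e_0+e_n)$ for $n\le N$, with $C_1$ independent of $r'$. Equivalently,
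\begin{equation}\label{eq:grow}
S_{n+1}-C_1e_0\ge(1+1/C_1)(S_n-C_1e_0).
\end{equation}
Choose $r'$ and $\lambda$ with $(r/r')^2<\lambda<1+1/C_1$. Tails of admissible trajectories are admissible, so the definition of $r$ gives $S_{n+j}\le C\lambda^jS_n$ for $n\geq1$ and $n+j\le N+1$. If $S_n>2C_1e_0$, then \eqref{eq:grow} gives $S_{n+j}\ge(1+1/C_1)^jS_n/2$. This can happen only within a fixed number of steps of $N$. Hence $e_N\le Ce_0$ uniformly, which contradicts $r'<r$.
\end{proof}

\subsection{A Lattice of Auxiliary Queries}

Call $H\in\R^{n\times n}$ \emph{derivable} if there is a finite list of affine combinations of $x,y_1,\dots,y_n$, with fixed coefficients, having the following property. Whenever an admissible trajectory queries $x,y_1,\dots,y_n$ and all points on the list,
\begin{equation}\label{eq:der}
\sum_{i,j}H_{ij}\ip{q(y_i)-q(x)}{y_j-x}\ge0 .
\end{equation}
Here $y_1,\dots,y_n$ need not be consecutive queries.

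\begin{lemma}\label{lem:lattice}
Let $K\ge3$ and $\epsilon>0$. For all sufficiently large $\tau$ there is a multiplier $M=c_0\Psi\overline\Phi$ with $\Gamma(M)\ge\tau^{1-2/K-\epsilon}$ such that, for every $n$,
\[
H_n:=\Phi_n^\top\operatorname{diag}(\rho^{-2},\dots,\rho^{-2n})\Psi_n
\]
is a limit of derivable matrices. Here $\Phi_n,\Psi_n$ are the $n\times n$ lower triangular Toeplitz matrices of the two factors.
\end{lemma}
\begin{proof}
\emph{Step 1: the lattice.} Round the vertices of a large, clockwise, regular $K$-gon to points $(t,s)\in\Z^2$. Take this cycle together with a horizontal and a vertical two-cycle between nearest neighbors. Translate each so that its lowest vertex has $s=0$. Sums over $j$ below run over the directed edges $v_j\to v_j'$ of these three cycles, and $d_j:=v_j'-v_j$.

Choose $\vartheta$ with $\im\vartheta>0$ such that $\ell(t,s):=t+\vartheta s$ satisfies $\sum_j\ell(d_j)^2=0$. Put $w=-\sum_j\overline{\ell(v_j)}\ell(d_j)$. As the polygon grows, $\vartheta\to i$ and $\arg w\to\pi/2-\pi/K$. Fix the polygon so that
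\[
\tfrac2\pi\arg w>1-2/K-\epsilon .
\]
Constants may now depend on this polygon, but not on $\tau$. On the half-lattice $s\ge0$ define
\[
\E(f,g):=\sum_{v=(t,s)}\rho^{-2t}\sum_j\overline{f(v+v_j)}\,\big(g(v+v_j)-g(v+v_j')\big).
\]
This form is bounded on $\ell^2$ with weight $\rho^{-2t}$. The real part of $\E(g,g)$ is half the weighted sum of squared differences along the edges. The horizontal edges make it coercive, because the horizontal shift has norm $\rho<1$.

Thus data on the row $s=0$ have a unique harmonic extension $g$, meaning that $\E(f,g)=0$ whenever $f$ vanishes on that row. The off-diagonal entries of $\E$ are nonpositive. Testing with the negative part of $g$ shows that nonnegative data have a nonnegative extension. The Schur complement of $\E$ onto the row therefore also has nonpositive off-diagonal entries. After rescaling by $\rho^t$, it is a bounded coercive convolution. Testing it on long constant sequences shows that its symbol $M$ is a multiplier.

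\emph{Step 2: its phase.} Fix $z=\rho e^{i\omega}$ with $1/\tau\le\omega\le1$, and set $\varepsilon=\omega+1/(\omega\tau)\le2$. For functions of the form $z^t\varphi(s)$, let $\E_z$ be the part of the sum defining $\E$ with $v=(0,s)$. By Fourier transformation, $M(z)$ is the Schur complement of $\E_z$ onto $\varphi(0)$.

Use the trial function $g(t,s)=z^te^{i\omega\vartheta s}$. A cycle sum is unchanged by adding constants to either argument. Taylor expansion and summation of a geometric series give
\[
\E_z(g,g)=\frac{\omega}{2\im\vartheta}\big(w+O(\varepsilon)\big).
\]
For $e=z^t\varphi(s)$, the coefficient of $\overline{\varphi(s)}$ in $\E_z(e,g)$ is
\[
e^{i\omega\vartheta s}\sum_{j:\,s_j\le s}\rho^{2t_j}\big(1-g(d_j)\big),\qquad v_j=(t_j,s_j).
\]
It is $O(\omega)$ on the finitely many lowest rows. On the other rows it is $O(\omega^2\varepsilon)e^{-c\omega s}$, because $\sum_jd_j=0$ and $\sum_j\ell(d_j)^2=0$. Reversing the cycles gives the same bounds for $\E_z(g,e)$.

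Write $\|e\|_z^2=\re\E_z(e,e)$. If $\varphi(0)=0$, the vertical edges give $|\varphi(s)|\le\sqrt s\,\|e\|_z$. Hence
\[
|\E_z(e,g)|+|\E_z(g,e)|\le C(\omega+\sqrt\omega\,\varepsilon)\|e\|_z .
\]
Take $e$ to be $g$ minus the harmonic extension of its boundary value. Then $\|e\|_z^2\le|\E_z(e,g)|$, so
\[
M(z)=\E_z(g,g)-\E_z(g,e)=\frac{\omega}{2\im\vartheta}\big(w+O(\varepsilon)\big).
\]
Since $|\arg M|<\pi/2$, this yields $\arg M=\arg w+O(\varepsilon)$. The integral of $\varepsilon P$ over $[1/\tau,1]$ is bounded, as is the integral of $P$ over the rest of $[0,\pi]$. By \eqref{eq:gain}, $\log\Gamma(M)=\frac2\pi(\arg w)\log\tau+O(1)$.

\emph{Step 3: finitely many queries.} Assign the value $y_k-x$ to $(k,0)$ for $1\le k\le n$. Assign zero to $(t,0)$ for $t\le0$, and to every node outside a large finite box. Extend harmonically to the remaining nodes, obtaining $g$. Query the finitely many points $x+g(v)$ and put $f(v)=q(x+g(v))-q(x)$. Then $\E(f,g)$, summed over coordinates, is a nonnegative combination of cycle sums of the family $\{(y_i,q_i)\}$. It is therefore nonnegative. By harmonicity it has the form \eqref{eq:der}, where $H$ is a Schur complement of the truncated form.

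As the box grows, C\'ea's lemma shows that $H$ converges to the Schur complement of the untruncated form. To identify this limit, first eliminate the rows $s\ge1$. This leaves $c_0\sum_k\rho^{-2k}\ip{(\Phi f)_k}{(\Psi g)_k}$. The harmonic continuation to $k>n$ is defined by $(\Psi g)_k=0$; it lies in the weighted space by Lemma~\ref{lem:WH}. The limit is thus $c_0H_n$.
\end{proof}

\section{Performance Bounds}\label{s:perf}

\subsection{Time-Invariant Algorithms}

\begin{theorem}\label{thm:TI}
For each $\epsilon\in(0,1)$ there is $K_0$ such that, for all $K,\kappa\ge K_0$ and $\nu:=\log\sqrt\kappa/\log K$,
\[
(2-\epsilon)^{\lfloor(1-\epsilon)\nu\rfloor}\le\frac{\TI(\kappa)}{\sqrt\kappa}\le(1+\epsilon)(2+\epsilon)^{\lfloor(1+\epsilon)\nu\rfloor}.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Fix an integer $R\geq2$ with $2/(1+6/R)\ge2-\epsilon$, and let $\tau>\TI(\kappa)$. Lemma~\ref{lem:nec} and the first claim of Lemma~\ref{lem:half} give $\tau\ge\sqrt\kappa$. If $J=\lfloor(1-\epsilon)\nu\rfloor\ge1$ and $K$ is large, then $(4R^3K)^J\le\sqrt\kappa\le\tau$. The second claim now gives $\tau\ge(2-\epsilon)^J\sqrt\kappa$.
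\end{proof}

\begin{proof}[Proof of the upper bound]
Set
\[
J=\lfloor(1+\epsilon)\nu\rfloor,\quad \tau=(1+\epsilon)(2+\epsilon)^J\sqrt\kappa,\quad Q=\tau^{1/(J+1)},\quad R=\log^2Q,\quad n=\lceil RQ\rceil .
\]
Then $\min(\sqrt\kappa,K^{1/4})\le Q\le3K^{1/(1+\epsilon)}$. By increasing $K_0$, we may assume that $Q$ is large and $n+2\le K$. Let $a_j=\lceil Q^j\rceil$ for $0\le j\le J$. All implied constants below are absolute.

\emph{Step 1: the constraints.} Fix a spacing $a$ and an integer $k<N$. Let $l\le n$ be maximal with $k+la<N$, and treat negative indices as $*$. The cycle $(k+la,\dots,k+a,k)$ gives
\[
\sum_{i=1}^l\ip{q_{k+ia}-q_k}{p_{k+ia}-p_{k+(i-1)a}}\ge0 .
\]
The same cycle with $*$ appended gives
\[
\sum_{i=1}^l\ip{q_{k+ia}}{p_{k+ia}-p_{k+(i-1)a}}+\ip{q_k}{p_k}\ge0 .
\]
Define
\[
W_j=\sum_{i=1}^n\rho^{2ia_j},\qquad
\chi_j=\frac1{a_j}\sum_{i=0}^{a_j-1}z^{-i},\qquad
\xi_j=\frac1{W_j}\sum_{i=1}^n\rho^{2ia_j}z^{-ia_j}.
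\]
Use the first inequality with $a=a_j$ for $j<J$, and the second with $a=a_J$. Multiply by $\rho^{-2k}/(a_jW_j)$, sum over $k$ and $j$, and group terms by their latest index. This gives the constraint required by Lemma~\ref{lem:test}, with
\[
M=(1-z^{-1})E+\delta,\qquad
E=1+\sum_{j=1}^J\big(\chi_j-\chi_{j-1}\overline{\xi_{j-1}}\big),\qquad
\delta=\frac1{a_JW_J}=\frac2\tau\big(1+O(1/R)\big).
\]

\emph{Step 2: an approximate factorization.} Put $\eta_j=\chi_{j-1}\xi_{j-1}$ and $w=1-z^{-1}+\delta$, and define
\[
\Psi=w\prod_{j=1}^J(1+\chi_j),\qquad \Phi=\prod_{j=1}^J(1-\eta_j/2).
\]
We claim that $\Psi$ and $\Phi$ do not vanish on $|z|\ge\rho$, and that uniformly there
\begin{equation}\label{eq:approx}
M=\Psi\overline\Phi\,\big(1+O(1/R)\big).
\end{equation}

Let $x=|1-z^{-1}|+1/\tau$. Since $\re w\ge1/(2\tau)$, we have $|w|\ge cx$. For $1\le j\le J$, the filters $\chi_j,\xi_{j-1},\eta_j$ are averages of powers $z^{-i}$ with $i=O(RQ^j)$. These powers have modulus at most $1+O(R/Q)$, so $|1-\eta_j/2|\ge c$. On the unit circle,
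\[
a_j\re\chi_j(e^{i\omega})=\frac12+\frac{\sin((a_j-1/2)\omega)}{2\sin(\omega/2)}\ge-\frac{a_j}2 .
\]
Indeed, the expression is positive for $|\omega|\le\pi/a_j$, and elsewhere $|\sin(\omega/2)|\ge1/a_j$. The minimum principle extends this bound to $|z|\ge1$. Passing to $|z|\ge\rho$ changes $\chi_j$ by $O(1/Q)$. Thus $|1+\chi_j|\ge c$ as well.

Telescoping and summation by parts give
\begin{equation}\label{eq:filters}
|1-\chi_j|\le CQ^jx,\quad |1-\xi_{j-1}|\le CRQ^jx,\quad
|\chi_j|\le\frac C{Q^jx},\quad |\eta_j|\le\frac C{RQ^jx}.
\end{equation}
For the last bound, note that the nonzero coefficients of $\eta_j$ are consecutive, nonincreasing, and $O(1/(RQ^j))$.

If $J=0$, then \eqref{eq:approx} is exact. Otherwise choose $j\in\{1,\dots,J\}$ to minimize $|\log(Q^jx)|$. Use the first two bounds in \eqref{eq:filters} for $i<j$ and the last two for $i>j$. In both cases,
\[
\big|\chi_i-\chi_{i-1}\overline{\xi_{i-1}}\big|+\big|(1+\chi_i)(1-\bar\eta_i/2)-1\big|\le CRQ^{1/2-|i-j|}.
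\]
These errors sum to $O(1/R)$. For the remaining index, $\chi_{j-1}=1+O(Q^{-1/2})$, so $\chi_{j-1}\overline{\xi_{j-1}}=\bar\eta_j+O(Q^{-1/2})$. Moreover,
\[
(1+\chi_j)(1-\bar\eta_j/2)=1+\chi_j-\bar\eta_j+\tfrac12\bar\eta_j(1-\chi_j),
\]
and the last term is $O(1/R)$ by \eqref{eq:filters}. Hence $wE=\Psi\overline\Phi(1+O(1/R))$ and $|E|\ge c$. Finally, $|1-E|\le CRQ^Jx$, so $M-wE=\delta(1-E)=O(Rx/Q)$. This proves \eqref{eq:approx}.

\emph{Step 3: the algorithm.} For $0<r<\rho$, the function $((z+r)/(z-r))^{1-C/R}$ has argument at most $\frac\pi2(1-C/R)$ in absolute value on $|z|\ge\rho$. Take $C$ large and $r$ close to $\rho$. Let $T$ be a sufficiently long Taylor polynomial of this function in $z^{-1}$, and let $G$ be the multiple of $T\Phi/\Psi$ with $G(\infty)=1$. By \eqref{eq:approx}, $\re(MG)>0$ on $|z|\ge\rho$. Since $\Phi(1)/\Phi(\infty)=2^{-J}$ and $\Psi(1)/\Psi(\infty)\le2^J\delta$,
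\[
G(1)\ge\frac{(2\tau-2)^{1-C/R}}{4^J\delta}\ge\tau^24^{-J}e^{-C(J+1)/\log Q}\ge\kappa .
\]
Increase $L$ to $mG(1)$, which only adds admissible trajectories. The transfer function $(1-G)/(L-mG)$ is strictly proper and has a pole at $1$. Its minimal realization is an algorithm of the form \eqref{eq:alg}, and its transfer function from $q$ to $p$ is $-G$. By Lemma~\ref{lem:test}, its rate is at most $\rho$.
\end{proof}

\begin{corollary}\label{cor:TI}
The following statements hold as $\kappa\to\infty$.
\begin{enumerate}
\item If $K=\lfloor\kappa^\alpha\rfloor$ with $\alpha>0$ and $1/(2\alpha)\notin\Z$, then $\TI(\kappa)/\sqrt\kappa\to2^{\lfloor1/(2\alpha)\rfloor}$.
\item For fixed $K$, the lower and upper limits of $\log\TI(\kappa)/\log\kappa$ both have the form $\frac12+\frac{1+o(1)}{2\log_2K}$, where $o(1)$ refers to $K\to\infty$.
\item For $K=K(\kappa)$, we have $\TI(\kappa)=O(\sqrt\kappa)$ if and only if $\liminf\log K/\log\kappa>0$.
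\end{enumerate}
\end{corollary}
\begin{proof}
For the first two statements, let $\epsilon\to0$ in Theorem~\ref{thm:TI}. For the third, fix $\epsilon$ and use monotonicity in $K$ when $K<K_0$.
\end{proof}

For example, cycles of length $\kappa^{0.6}$, $\kappa^{0.3}$ and $\kappa^{0.2}$ give optimal time constants asymptotic to $\sqrt\kappa$, $2\sqrt\kappa$ and $4\sqrt\kappa$.

\subsection{Time-Varying Algorithms}

\begin{theorem}\label{thm:TV}
Fix $K\ge3$ and let $\gamma_K=K/(2K-2)$.
\begin{enumerate}
\item Every algorithm has time constant at least $(\kappa^{\gamma_K}+1)/2$.
\item For every $\epsilon>0$ and $\kappa>1$, some periodic algorithm has time constant at most $C_{K,\epsilon}\kappa^{\gamma_K+\epsilon}$.
\item There are $c_K,\eta_K>0$ such that every time-invariant algorithm has time constant at least $c_K\kappa^{\gamma_K+\eta_K}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of 1 and 3]
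Statement 1 is the classical polynomial argument. Let $\Omega\subset\mathbb C$ be the closure of the set on which $|\arg((\lambda-m)/(L-\lambda))|\le\pi/K$. For complex $v_j$, the Fourier expansion in Lemma~\ref{lem:strict} places $\sum_j\bar v_j(v_j-v_{j+1})$ in the sector of half-angle $\pi/2-\pi/K$. Hence $u_k=\lambda y_k$ defines an admissible planar trajectory for every $\lambda\in\Omega$.

Starting from $x_0=\mathbf e$, the output $y_N$ is a polynomial in $\lambda$ of degree at most $N$, equal to $1$ at $\lambda=0$. The Green function of the exterior of $\Omega$ is $\log|(1+W)/(1-W)|$, where $W=((m-\lambda)/(L-\lambda))^{\gamma_K}$. The Bernstein--Walsh inequality \cite[Theorem 5.5.7]{Ransford} gives
\[
\max_{\lambda\in\Omega}|y_N|\ge\Big(\frac{\kappa^{\gamma_K}-1}{\kappa^{\gamma_K}+1}\Big)^N ,
\]
which proves statement 1.

For statement 3, Lemmas~\ref{lem:nec} and \ref{lem:strict} give $\kappa\le C\tau^{2-2/K-\delta_K}$ whenever $\tau>\max(2,\TI(\kappa))$. We may take $\delta_K<1$, and $2-2/K=1/\gamma_K$.
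\end{proof}

\begin{proof}[Proof of 2]
A \emph{$\lambda$-solver} takes vectors $z,c\in\R^d$ and makes a fixed number of queries. Each query is a fixed linear combination of $z$, $c$ and earlier answers. On every admissible trajectory, the solver returns a queried point $x$ with
\begin{equation}\label{eq:solver}
\|q(x)+\lambda x-c\|\le\tfrac\lambda4\|x-z\| .
\end{equation}
For $\lambda\ge4L$, querying $z$ and then $x=(c-q(z))/\lambda$ suffices, by \eqref{eq:lip}. We show how to obtain a solver with a much smaller parameter from a given one. By rescaling $q$ and $c$, assume that the given parameter is $1$.

\emph{Step 1: the coefficients.} Fix a small $\epsilon'>0$ and a large $\tau$, independently of $\kappa$. Take $M$ from Lemma~\ref{lem:lattice} with $\epsilon'$ in place of $\epsilon$, and set
\[
\lambda=\frac{8(1-\rho^2)}{\Gamma(M)}\le16\,\tau^{-(2-2/K-\epsilon')}\le\frac14,\qquad n=\lceil4\tau\log\tau\rceil .
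\]
Every matrix $H$ near $H_n$ has a factorization $H=\Phi^\top D\Psi$, with $\Phi,\Psi$ unit lower triangular and $D$ positive diagonal. The factors depend continuously on $H$. In this proof, let $\phi_k,\psi_k$ be the row sums of $\Phi,\Psi$, and put
\[
S_k=17+\lambda\sum_{j=1}^kD_j\phi_j\psi_j,\qquad h=\mathbf 1^\top H\mathbf 1=\sum_{j=1}^nD_j\phi_j\psi_j .
\]
We claim that some derivable $H$ satisfies, for $1\le k\le n$,
\begin{equation}\label{eq:coef}
\phi_k,\psi_k>0,\qquad S_k>D_k(\psi_k+\lambda\phi_k)^2,\qquad h>10^3/\lambda^2 .
\end{equation}
These inequalities are strict, so it suffices to check them for $H_n$. Let $\psi,\phi$ be the values at $1$ of the two factors of $M$. Lemma~\ref{lem:WH} gives $1/\tau\le\psi\le1$ and $\psi\le\psi_k\le\psi+\rho^k$, and likewise for $\phi$. Also $\lambda\phi=8(1-\rho^2)\psi\le\psi$. Therefore
\[
D_k(\psi_k+\lambda\phi_k)^2\le8\rho^{-2k}\psi^2+8<17+8\psi^2(\rho^{-2k}-1)\le S_k .
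\]
Finally, $h\ge\rho^{-2n}/\tau^2\ge\tau^6$ and $\lambda\ge8/\tau^2$. This proves the claim. Fix such an $H$.

\emph{Step 2: the solver.} Write $T(y)=q(y)+\lambda y-c$ and $z_0=z$. For $k=1,\dots,n$, with $y_k$ still to be chosen, define
\[
a_k=\sum_{j\le k}\Psi_{kj}(y_j-z_{k-1}),\qquad
b_k=\sum_{j\le k}\Phi_{kj}\big(T(y_j)-\lambda(y_j-z_{k-1})\big).
\]
We have $a_k=y_k-\hat y_k$ and $b_k=q(y_k)-\hat c_k$, where $\hat y_k,\hat c_k$ are already known. Obtain $y_k$ from the $1$-solver with inputs $(\hat y_k,\hat y_k+\hat c_k)$. Then $\|a_k+b_k\|\le\|a_k\|/4$, so
\begin{equation}\label{eq:ab}
\ip{a_k}{b_k}\le-\tfrac34\|a_k\|^2,\qquad \|b_k\|\le\tfrac54\|a_k\| .
\end{equation}
Update
\[
r_k=D_k(\psi_kb_k-\lambda\phi_ka_k),\qquad z_k=z_{k-1}-\frac{r_k}{2S_k}.
\]
After these $n$ calls, set $\bar y=h^{-1}\sum_{i,j}H_{ij}y_j$. Obtain $x$ from the $1$-solver with inputs $(\bar y,c+(1-\lambda)\bar y)$. Query the auxiliary points required for \eqref{eq:der}, and return $x$.

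\emph{Step 3: correctness.} For a given $k$, put $e=z_{k-1}-x$ and $I_k=D_k\ip{b_k-\lambda\phi_ke}{a_k+\psi_ke}$. Completing the square gives
\[
S_k\|z_k-x\|^2+I_k=S_{k-1}\|e\|^2+D_k\ip{a_k}{b_k}+\frac{\|r_k\|^2}{4S_k}\le S_{k-1}\|e\|^2,
\]
where the inequality follows from \eqref{eq:coef} and \eqref{eq:ab}. On the other hand,
\[
\sum_kI_k=\sum_{i,j}H_{ij}\ip{T(y_i)-\lambda(y_i-x)}{y_j-x}\ge h\ip{T(x)}{\bar y-x}.
\]
Here we used \eqref{eq:der} and $T(y_i)-\lambda(y_i-x)=q(y_i)-q(x)+T(x)$. Summing over $k$ yields
\[
h\ip{T(x)}{\bar y-x}\le17\|z-x\|^2 .
\]
The last call guarantees $\|T(x)-(1-\lambda)(\bar y-x)\|\le\|\bar y-x\|/4$. Thus $\ip{T(x)}{\bar y-x}\ge\frac12\|\bar y-x\|^2$ and $\|T(x)\|\le\frac54\|\bar y-x\|$. It follows that
\[
\|T(x)\|^2\le\frac{25}8\cdot\frac{17}h\|z-x\|^2\le\frac{\lambda^2}{16}\|z-x\|^2,
\]
which is \eqref{eq:solver}.

\emph{Step 4: recursion.} The construction multiplies the solver parameter by $\lambda$. It uses $n+1$ calls to the given solver and a fixed number of single queries. That number does not depend on $\kappa$ or on the recursion level. After $\lceil\log(4\kappa)/\log(1/\lambda)\rceil$ levels, we obtain an $m$-solver using
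\[
N\le C\kappa^{\log(n+1)/\log(1/\lambda)}\le C\kappa^{\gamma_K+\epsilon}
\]
queries in total, provided $\epsilon'$ is small and $\tau$ is large.

Run this solver with $c=0$. By \eqref{eq:lip} and \eqref{eq:solver}, $m\|x\|\le\frac m4\|x-z\|$, so $\|x\|\le\|z\|/3$. Restarting from $x$ gives an $N$-periodic system \eqref{eq:alg}, whose state holds $z$ and the answers of the current period. If every answer $u$ is zero, induction through the construction shows that every query equals $z$. Hence the required vector $\mathbf e$ exists. Within a period, all queries are bounded by a constant times $\|z\|$, by \eqref{eq:lip}. The rate is therefore at most $3^{-1/N}$, and the time constant is at most $N+1$.
\end{proof}

\section{Conclusion}

Long cycles are essential to proofs of acceleration for time-invariant algorithms. When the cycle length is limited to a large $K$, the best certified speed is halved for each factor of roughly $K$ in $\sqrt\kappa$. Periodic algorithms can make auxiliary queries, and they approach the exponent $K/(2K-2)$ that linear maps already impose. Under the truncated conditions, finite step design and time-invariant design therefore differ by a power of the condition ratio for every fixed $K\ge3$.

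The exact time-invariant exponent for a given finite $K\geq3$ remains open. Our periodic construction also has very large constants, and it would be useful to know how few auxiliary queries suffice.

\end{document}
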